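\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{\textsc{Mix--QRL}}

\begin{document}

\title{\bf Reinforcement Learning with Discounted Quantile Objectives:\\ The Exact Regret Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
When the objective is the expected return, a fixed finite Markov decision process (MDP) can be learned with logarithmic regret. We show that this fails for the $\tau$-quantile of the discounted infinite-horizon return, and we determine the rate that replaces it. The optimal quantiles at all levels form the quantile function of one probability measure. Let $d$ be its upper local dimension at the optimal $\tau$-quantile. We give a polynomial-time optimistic algorithm, \Alg, that needs no margin and has sublinear regret on every instance. Under two nondegeneracy conditions, and for almost every initial distribution, its regret over $T$ episodes has growth exponent exactly $\max\{0,1-1/(2d)\}$. No learner has a smaller exponent outside a null set. In particular, when rewards have densities, the optimal rate on these fixed instances is $\sqrt T$ up to one logarithm. With deterministic rewards, every exponent in $[0,1/2)$ occurs, and there is a five-state MDP on which no sublinear rate holds for all initial distributions.
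\end{abstract}

\section{Introduction}

Reinforcement learning (RL) with the expected-return objective has two kinds of regret guarantees. The worst-case regret over $T$ episodes grows like $\sqrt T$ \cite{azar}, but the hard instances change with $T$. On a fixed finite instance the regret is only logarithmic \cite{lai,burnetas,jaksch,simchowitz}, because a sufficiently accurate model yields an exactly optimal policy.

A decision maker who must meet a target with a prescribed probability optimizes a quantile of the return, or Value-at-Risk (VaR), instead. Alipour-Vaezi, Zhong, Tsui and Khodadadian \cite{source} proposed the optimistic algorithm \textsc{UCB--QRL} for this objective in finite-horizon MDPs. Their regret bound assumes that all atoms of the relevant return laws have mass at least $\kappa$, and it is exponential in the horizon. They conjecture that such a margin is needed for sublinear regret. They close with two open problems: an optimistic algorithm for discounted infinite-horizon quantile control, and lower bounds, both minimax and instance-dependent. This paper solves the first problem and proves matching instance-dependent lower bounds for it.

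The discounted problem is not a limit of the finite-horizon theory in any simple sense. A discounted return often has no atoms, so there is no margin. More importantly, discounting reproduces the trade-off between caution and risk at every scale. After $h$ steps, two targets that differ by $\gamma^h$ are as far apart as the smallest and largest returns were at the start, and they call for different actions. We turn this observation into an inequality: no policy is nearly optimal across a window of targets, however short the window is (Lemma~\ref{lem:conflict}). An error in locating the optimal quantile is therefore paid at first order in every episode. The size of that error is set by a fractal dimension.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A margin-free algorithm.} \Alg\ has sublinear regret for the exact discounted quantile on every instance. For returns normalized to $[0,1]$, the effective horizon enters its statistical error only through logarithms (Theorem~\ref{thm:upper}).
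\item \textbf{The exact regret exponent.} For every nondegenerate MDP and almost every initial distribution, the best achievable exponent is $\max\{0,1-1/(2d)\}$, and \Alg\ attains it without knowing $d$ (Theorem~\ref{thm:main}). If rewards have densities, regret $o(\sqrt T)$ is possible only on a null set (Corollary~\ref{cor:density}).
\item \textbf{The range of possible rates.} With deterministic rewards, all exponents in $[0,1/2)$ occur. On exceptional instances the regret can be arbitrarily close to linear (Theorem~\ref{thm:example}). Thus sublinear regret needs no margin, but every specific sublinear rate needs some condition.
\end{enumerate}

\section{Related Work}
\subsection{Risk-Sensitive MDPs}
White \cite{white} and Wu and Lin \cite{wulin} minimize the probability that a discounted return falls below a target, with the target as an extra state variable. Lemma~\ref{lem:envelope} belongs to their theory, and we prove it only for completeness. Li, Zhong and Brandeau \cite{li} give a dynamic program indexed by quantile levels. Singular value functions go back to bold play \cite{dubins}, and fractal return laws are familiar in distributional RL \cite{bdr}.

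For unknown finite-horizon dynamics, Alipour-Vaezi, Zhong and Khodadadian \cite{buffered} extend \cite{source} by smoothing the quantile, and they prove a worst-case lower bound. Hau et al.\ \cite{hau} prove convergence of a Q-learning method for VaR. In the discounted setting, Cheng and Zhang \cite{cheng} obtain near-minimax rates for quantile-based evaluation of a given policy. For Conditional VaR, worst-case regret is known to leading order \cite{wang,chen}. In bandits, VaR admits logarithmic regret under regularity conditions \cite{cassel}.

\subsection{Optimism and Upper Confidence Bounds (UCB)}
Our planner is a form of extended value iteration \cite{jaksch}. Like \cite{dann}, it attaches a certificate to each optimistic policy. Mixing an optimistic policy with one that has slack is an idea from constrained bandits and constrained MDPs \cite{pacchiano,liu}. Here no safe policy is given, and the slack is created by lowering the quantile level. Lemma~\ref{lem:hellinger} is a truncated form of the Hellinger subadditivity inequality of \cite{jayram,foster}.

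A learner can always be tuned to a single instance, so a pointwise lower bound must allow exceptions. We follow Le Cam's treatment of superefficiency \cite{lecam} and show that the exceptions form a null set. Arbitrarily slow rates are classical in nonparametric estimation \cite{devroye}. In Theorem~\ref{thm:example} they arise from one unknown Bernoulli parameter.

\section{Preliminaries}
We consider an MDP with $S\ge2$ states, $A$ actions and discount factor $\gamma\in(0,1)$. An episode starts at $S_0\sim\nu$. After action $A_h$, the reward $R_h\sim\mathcal R(\cdot\mid S_h,A_h)$ and the state $S_{h+1}\sim P^\star(\cdot\mid S_h,A_h)$ are drawn independently. The reward laws are arbitrary known laws on $[0,1]$; deterministic rewards are a special case. Both $P^\star$ and $\nu$ are unknown. One may equally regard $\nu$ as the unknown transition out of a fixed start state. The normalized return is
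\[
G=(1-\gamma)\sum_{h\ge0}\gamma^hR_h\in[0,1].
\]

A policy chooses actions as a measurable function of the history and a private random seed. For $u\in(0,1)$, put
\[
F_\nu^\pi(y)=\Prob^\pi_\nu(G\le y),\qquad
V^\pi_u(\nu)=\inf\{y:F^\pi_\nu(y)\ge u\},\qquad
V^\star_u(\nu)=\sup_\pi V^\pi_u(\nu).
\]
We set $V^\star_u=0$ for $u\le0$, and we write $s$ in place of $\nu$ for a point mass at $s$. The target level $\tau\in(0,1)$ is fixed.

In episode $t=1,2,\dots$ the learner selects a policy $\pi^t$, runs it for as long as it likes, and then resets. Its choices are measurable functions of its data and its own randomness. ``Almost every $\nu$'' refers to Lebesgue measure on the simplex. We call $\nu$ \emph{interior} if $\nu_{\min}=\min_s\nu(s)>0$.

\section{Discounted Mix--QRL}
We first define the object that controls the regret.

\begin{definition}[Optimal envelope]
Let $F_s(y)=\inf_\pi F_s^\pi(y)$ and $F_\nu=\sum_s\nu(s)F_s$. By Lemma~\ref{lem:envelope}, these are the distribution functions of probability measures $\mu_s$ and $\mu_\nu$ on $[0,1]$, and $V_u^\star(\nu)$ is the $u$-quantile of $\mu_\nu$. With $v=V^\star_\tau(\nu)$, define
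\[
\omega(\eps)=V^\star_\tau(\nu)-V^\star_{\tau-\eps}(\nu),\qquad
m(r)=\mu_\nu([v-r,v+r]),\qquad
d(\nu)=\limsup_{r\downarrow0}\frac{\log m(r)}{\log r}.
\]
\end{definition}

The modulus $\omega(\eps)$ is the value lost by lowering the level by $\eps$. It tends to zero with $\eps$, since quantile functions are left-continuous. The number $d(\nu)$ is the upper local dimension of $\mu_\nu$ at $v$. It equals $0$ at an atom and $1$ at a point of positive finite density.

The envelope need not be the return law of any one policy. We measure the discrepancy by
\begin{equation}\label{eq:g}
g(s)=\min_\pi\int_0^1\bigl(F_s^\pi(y)-F_s(y)\bigr)\,dy
=\int_0^1V^\star_u(s)\,du-\max_\pi\E^\pi_sG .
\end{equation}
Thus $g(s)=0$ exactly when a risk-neutral optimal policy from $s$ is also optimal at every quantile level.

\begin{assumption}[Nondegeneracy]\label{ass}
(i) Risk matters: $g:=\min_sg(s)>0$. (ii) The initial state matters: there is no $y$ such that $F_s(y-)\le\tau\le F_s(y)$ for all $s$.
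\end{assumption}
Neither the algorithm nor Theorem~\ref{thm:upper} uses this assumption.

We now set up the algorithm. Treat $\nu$ as one more transition row, $P^\star(\cdot\mid\circ)=\nu$, and let $\mathcal Z$ consist of $\circ$ and all state--action pairs. For episode $t$, put
\[
H_t=\Bigl\lceil\frac{2\log(t+1)}{1-\gamma}\Bigr\rceil,\qquad
\zeta_t=\frac1{t^2H_t},\qquad L_t=\log(4S^2At^3H_t).
\]
Let $\widetilde G_t$ be the sum of the terms $(1-\gamma)\gamma^hR_h$ with $h<H_t$, each rounded down to a multiple of $\zeta_t$. Then
\begin{equation}\label{eq:round}
G-2t^{-2}\le\widetilde G_t\le G .
\end{equation}

Let $N_t(z)$ count the samples of row $z$ recorded before episode $t$, and let $\widehat P_t(\cdot\mid z)$ be their empirical law. Define
\[
\mathcal C_t(z)=\Bigl\{p\text{ in the simplex}:\ \Bigl|\sqrt{p(s')}-\sqrt{\widehat P_t(s'\mid z)}\Bigr|\le\sqrt{L_t/N_t(z)}\ \text{ for all }s'\Bigr\},
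\]
which is the whole simplex if $N_t(z)=0$. A \emph{plausible model} $Q$ is a rule that, whenever a state is to be drawn from row $z$, picks a law in $\mathcal C_t(z)$ as a function of the history. It induces a trajectory law $\Prob^{\pi,Q}$. Finally, let $\eps_k=\tau2^{-k}$.

\begin{algorithm}[H]
\caption{\Alg}
\begin{algorithmic}[1]
\State \textbf{Input:} level $\tau$, discount factor $\gamma$, reward laws $\mathcal R$
\For{$t=1,2,\dots$}
\For{$k=1,\dots,K_t:=1+\lceil\log_2t\rceil$}
\State $x_k\gets$ the largest multiple $x$ of $\zeta_t$ with $\min_{\pi,Q}\Prob^{\pi,Q}(\widetilde G_t<x)\le\tau-\eps_k$
\State $\pi_k\gets$ a deterministic policy attaining this minimum at $x_k$
\State $w_k\gets\max_Q\Prob^{\pi_k,Q}(\widetilde G_t<x_k)-\min_Q\Prob^{\pi_k,Q}(\widetilde G_t<x_k)$
\EndFor
\State $k\gets$ the first index with $w_k>\eps_k/2$, or $K_t$ if there is none
\State $p\gets\eps_k/\max\{\eps_k,2w_k\}$
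\State $\pi^t\gets$ the policy that follows $\pi_k$ with probability $p$ and $\pi_{k-1}$ otherwise ($\pi_0:=\pi_1$)
\State Run $\pi^t$ for $H_t$ steps and update the counts
\EndFor
\end{algorithmic}
\end{algorithm}

Lines 3--7 plan optimistically at a sequence of levels increasing to $\tau$. Line 8 finds the first plan that is too uncertain for its level. Playing that plan alone could lower the quantile by a constant amount. Lines 9--10 therefore mix it with the preceding plan, whose slack absorbs the uncertainty.

We use the regret of \cite{source}, in expectation and with no relaxation of the level:
\[
\Reg_T(\nu)=\E\sum_{t=1}^T\bigl(V^\star_\tau(\nu)-V^{\pi^t}_\tau(\nu)\bigr).
\]
A learner's \emph{regret exponent} at $\nu$ is $\limsup_{T\to\infty}\log(1+\Reg_T(\nu))/\log T$.

\begin{theorem}[Margin-free regret]\label{thm:upper}
Let $B_T=25000\,S^2AL_T^2$. On every instance, \Alg\ satisfies
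\begin{equation}\label{eq:upper}
\Reg_T(\nu)\le 8+\sum_{t=1}^T\omega\bigl(\sqrt{B_T/t}\bigr)\qquad\text{for all }T .
\end{equation}
The right-hand side is $o(T)$, and its average over $\tau\in(0,1)$ is at most $8+2\sqrt{B_TT}$.
\end{theorem}

Our main result says that this bound has the right exponent instance by instance. Write
\[
\rho(d)=\max\Bigl\{0,\,1-\frac1{2d}\Bigr\},\qquad\rho(0)=0 .
\]

\begin{theorem}[Exact regret exponent]\label{thm:main}
Fix $P^\star,\mathcal R,\gamma,\tau$ satisfying Assumption~\ref{ass}.
\begin{enumerate}
\item[(a)] For almost every $\nu$, we have $d(\nu)\le1$, and the regret exponent of \Alg\ is at most $\rho(d(\nu))$. If moreover $d(\nu)<1/2$, its regret is $O(\log^2T)$.
\item[(b)] Every learner has regret exponent at least $\rho(d(\nu))$ for almost every $\nu$.
\item[(c)] Let $\nu$ be any interior point and $0<\alpha<d(\nu)<\infty$. There are $c>0$ and infinitely many $T$ for which every learner satisfies
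\[
\sup_{\|\nu'-\nu\|_1\le2/\sqrt T}\Reg_T(\nu')\ge c\,T^{1-1/(2\alpha)} .
\]
\end{enumerate}
Parts (b) and (c) hold even for learners that are told $P^\star$ and observe entire trajectories.
\end{theorem}

\begin{corollary}[Rewards with densities]\label{cor:density}
Suppose in addition that every reward law has a density. Then \Alg\ has regret $O(\sqrt T\log T)$ for almost every $\nu$, and every learner has $\limsup_T\Reg_T(\nu)/\sqrt T>0$ for almost every $\nu$.
\end{corollary}

\begin{theorem}[Deterministic rewards]\label{thm:example}
For each integer $n\ge2$ and each $\gamma<1/(2n+1)$, there is an MDP with $2n+1$ states, two actions and deterministic rewards such that the following hold for every $\tau$.
\begin{enumerate}
\item[(a)] Assumption~\ref{ass} is satisfied, and $d(\nu)=\log(2n)/\log(1/\gamma)$ for all $\nu$. Hence every number in $[0,1/2)$ is the optimal exponent for some $n$ and $\gamma$.
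\item[(b)] For every learner and every positive function $\psi(T)=o(T)$, there is a fixed $\nu$ with $\limsup_T\Reg_T(\nu)/\psi(T)=\infty$.
\end{enumerate}
\end{theorem}

For example, with five states the optimal regret at almost every $\nu$ is polylogarithmic for $\gamma<1/16$, and it has a positive exponent for $1/16<\gamma<1/5$.

\section{Discussion and Conclusion}
We discuss the cost of planning, the relation to earlier bounds, and the scope of the assumptions.

\subsection{Computational Aspects}
Let $b$ be the part of the target that remains to be collected, and let $\lfloor\cdot\rfloor_t$ round down to a multiple of $\zeta_t$. Lines 4--5 are solved by the recursion $W_{H_t}(s,b)=\mathbf 1\{b>0\}$ and
\[
W_h(s,b)=\min_a\ \E_{R\sim\mathcal R(\cdot\mid s,a)}\ \min_{p\in\mathcal C_t(s,a)}\sum_{s'}p(s')\,W_{h+1}\bigl(s',\,b-\lfloor(1-\gamma)\gamma^hR\rfloor_t\bigr),
\]
followed by a minimization over $\mathcal C_t(\circ)$. The value is zero for $b\le0$, so $O(t^2H_t)$ targets suffice. Each inner minimum is over a box intersected with the simplex and is found by sorting. Line 6 evaluates the greedy policy in the same way, with a maximum over $p$. Given the probabilities of the rounded rewards, episode $t$ takes a number of arithmetic operations polynomial in $S$, $A$, $t$ and $1/(1-\gamma)$.

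\subsection{Comparison with the Prior Work}
For horizon $H$ and unnormalized returns, the bound stated in \cite{source} is $\widetilde O((2/\kappa)^{H+1}H\sqrt{SATH})$. The bounds in \cite{buffered} are $\widetilde O(e^{\tau/\rho_\tau}+H^2\sqrt{SAT})$ and $\Omega(H\sqrt{AT}/\rho_\tau)$, where $\rho_\tau$ is a plateau width of the quantile functions. Both $\kappa$ and $\rho_\tau$ vanish for atomless returns. We use no result from either paper.

Our lower bound is also of a different kind. A worst-case bound exhibits some hard MDP. Theorem~\ref{thm:main} applies to every MDP that satisfies Assumption~\ref{ass}, and in part (b) the instance stays fixed as $T$ grows. The hardness comes from the objective: a risk-neutral learner that is told $P^\star$ has zero regret.

\subsection{Assumption Discussion}
Let $\sigma$ be a stationary risk-neutral optimal policy. Integrating \eqref{eq:excess} below gives $g(s)\ge\gamma^h\E_s^\sigma g(S_h)$. If the chain of $\sigma$ is irreducible, there are therefore only two cases. Either condition (i) holds, or $\sigma$ is optimal at every level from every state and the quantile criterion adds nothing. Note that a disagreement with the mean at \emph{one} level is enough for (i), whatever the target level is.

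For all but countably many $\tau$, condition (ii) says that $V^\star_\tau(s)$ is not constant in $s$. If it is constant, a learner that knows $P^\star$ can aim just below the common value and has bounded regret. So neither condition can simply be dropped.

Some limitations remain. \Alg\ plays randomized policies, whose quantiles include their own coin flip. The lower bounds use only the uncertainty in $\nu$, and they hold along a sequence of values of $T$. We have not optimized the factor $S^2A$ in $B_T$. Two questions seem most natural.
\begin{enumerate}
\item \emph{Dimension for large discount factors.} For deterministic rewards and sufficiently random transitions, does the typical value of $d$ tend to $1$ as $\gamma\to1$?
\item \emph{Deterministic policies.} Is the exponent $\rho(d)$ attainable without mixing?
\end{enumerate}

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:upper}}
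\begin{proof}
\emph{Confidence.} Let $\mathcal E_t$ be the event that $P^\star(\cdot\mid z)\in\mathcal C_t(z)$ for all $z$. View the samples of each row as an i.i.d.\ sequence. The binary relative entropy satisfies $\mathrm{kl}(q,p)\ge(\sqrt q-\sqrt p)^2$. By Chernoff's bound, a given entry violates its constraint at a given sample size with probability at most $2e^{-L_t}$. There are at most $2S^2A$ entries and $tH_t$ sample sizes, so $\Prob(\mathcal E_t^c)\le t^{-2}$.

\emph{Loss in one episode.} Assume $\mathcal E_t$ holds. For any index $j$ and any $y<V^\star_{\tau-\eps_j}$, some policy has $\Prob_\nu^\pi(G\le y)<\tau-\eps_j$. By \eqref{eq:round}, every grid point $x\le y-2t^{-2}$ is then feasible in line 4. Together with the definition of $w_j$, this gives
\[
x_j\ge V^\star_{\tau-\eps_j}-3t^{-2},\qquad \Prob^{\pi_j}_\nu(G<x_j)\le\tau-\eps_j+w_j .
\]
Let $k$ be the index selected in line 8, and put $e_t=2\eps_k$. Suppose $k\ge2$. Then $w_{k-1}\le\eps_{k-1}/2=\eps_k$ and $x_k\ge x_{k-1}$. Since $pw_k\le\eps_k/2$,
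\[
\Prob^{\pi^t}_\nu(G<x_{k-1})\le(1-p)(\tau-\eps_k)+p(\tau-\eps_k+w_k)<\tau .
\]
Hence $V_\tau^{\pi^t}\ge x_{k-1}$, and
\begin{equation}\label{eq:oneloss}
V^\star_\tau-V^{\pi^t}_\tau\le\omega(e_t)+3t^{-2}.
\end{equation}
If $k=1$, then $\omega(e_t)=\omega(\tau)=V^\star_\tau$, so \eqref{eq:oneloss} holds as well.

\emph{Information gained.} If $w_k>\eps_k/2$, then $pw_k^2=\eps_kw_k/2\ge e_t^2/16$. Otherwise $k=K_t$ and $e_t\le1/t$. In both cases
\begin{equation}\label{eq:et}
e_t^2\le16pw_k^2+t^{-2}.
\end{equation}
Any $q,q'\in\mathcal C_t(z)$ satisfy $\frac12\sum_{s'}(\sqrt{q(s')}-\sqrt{q'(s')})^2\le4SL_t/(1+N_t(z))$. Let $n(z)$ count the draws from row $z$ in the truncated episode. The width $w_k$ is at most twice the largest total variation distance between $\Prob^{\pi_k,Q}$ and $\Prob_\nu^{\pi_k}$ on that episode. On $\mathcal E_t$, Lemma~\ref{lem:hellinger} therefore gives
\[
w_k^2\le96\,\E_\nu^{\pi_k}\min\Bigl\{1,\sum_z\frac{4SL_t\,n(z)}{1+N_t(z)}\Bigr\}
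\le768\,SL_t\,\E_\nu^{\pi_k}\sum_z\log\Bigl(1+\frac{n(z)}{1+N_t(z)}\Bigr),
\]
where we used $\min\{1,y\}\le2\log(1+y)$. The policy $\pi^t$ follows $\pi_k$ with probability at least $p$, and $\mathcal E_t$ is determined before episode $t$. Hence
\[
\E\bigl[pw_k^2\mathbf 1_{\mathcal E_t}\bigr]\le768\,SL_t\,\E\sum_z\log\frac{1+N_{t+1}(z)}{1+N_t(z)} .
\]
For each of the at most $2SA$ rows, the logarithms telescope to at most $L_T$. With \eqref{eq:et} we obtain
\begin{equation}\label{eq:budget}
\E\sum_{t\le T}e_t^2\mathbf 1_{\mathcal E_t}\le24576\,S^2AL_T^2+2\le B_T .
\end{equation}

\emph{Summation.} For $y\in(0,1)$, let $e(y)=\inf\{e>0:\omega(e)>y\}$, with $\inf\emptyset=\infty$. By \eqref{eq:budget} and the monotonicity of $\omega$,
\[
\E\,\#\{t\le T:\mathcal E_t,\ \omega(e_t)>y\}\le\min\{T,B_T/e(y)^2\}\le1+\#\{t\le T:\omega(\sqrt{B_T/t})>y\}.
\]
Integrate over $y$, apply \eqref{eq:oneloss}, and bound the loss by $1$ on $\mathcal E_t^c$. This proves \eqref{eq:upper}, since $1+4\sum_tt^{-2}<8$.

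For any $\theta>0$, the terms of \eqref{eq:upper} with $t\ge\theta T$ tend to zero uniformly, so the sum is $o(T)$. Finally, $\int_0^1(V^\star_\tau-V^\star_{\tau-\eps})\,d\tau\le\eps$ and $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ give the averaged bound.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:density}}
Call $\alpha>0$ \emph{admissible} at $\nu$ if there are $K<\infty$ and arbitrarily small $r>0$ with
\begin{equation}\label{eq:admissible}
m(4r)\le K\min\{m(r),\,r^\alpha\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:typical}, almost every $\nu$ has $d(\nu)\le1$ and $\omega(\eps)=O(\eps^{1/\alpha})$ for all $\alpha>d(\nu)$. Insert this bound and $\omega\le1$ into \eqref{eq:upper}. For $\alpha>1/2$ the regret is $O(B_T^{1/(2\alpha)}T^{1-1/(2\alpha)})$, and for $\alpha<1/2$ it is $O(B_T)$. Since $B_T=O(\log^2T)$, both claims follow.

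(c) This follows from Lemmas~\ref{lem:local} and~\ref{lem:radii}.

(b) Fix a learner. Consider the countably many measurable sets
\[
E(\beta,\theta,n)=\{\nu:\Reg_T(\nu)\le\theta T^\beta\text{ for all }T\ge n\},
\]
where $\beta,\theta$ are positive rationals and $n\in\mathbb N$. Write $\mathbf e_s$ for the unit vectors. By the Lebesgue density theorem on lines and Fubini's theorem, almost every $\nu$ is interior and has the following property. Whenever $\nu$ lies in one of these sets, it is a density point of that set along every line through $\nu$ with direction $\mathbf e_s-\mathbf e_{s'}$, $s\ne s'$.

Take such a $\nu$ and a rational $\alpha>1/2$ that is admissible at $\nu$. Put $\beta=1-1/(2\alpha)$. We claim that
\begin{equation}\label{eq:limsup}
\limsup_{T\to\infty}\Reg_T(\nu)/T^\beta>0 .
\end{equation}
Otherwise $\nu\in E(\beta,\theta,n)$ for some $n$ and some rational $\theta$ smaller than the constant $c$ of Lemma~\ref{lem:local}. That lemma gives arbitrarily short segments centered at $\nu$, a fraction at least $c$ of which lies outside this set. This contradicts the density property and proves \eqref{eq:limsup}.

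For almost every $\nu$ we have $d(\nu)\le1$, so every $\alpha\in(0,d(\nu))$ is admissible by Lemma~\ref{lem:radii}. If $d(\nu)>1/2$, let $\alpha\uparrow d(\nu)$ in \eqref{eq:limsup}. If $d(\nu)\le1/2$, there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:density}]
Each function inside the minimum in \eqref{eq:bellman} is the distribution function of $(1-\gamma)R$ plus an independent variable, so it is absolutely continuous. Hence every $F_s$ is absolutely continuous. Outside a null set of $\sum_s\mu_s$, all the $F_s$ have finite derivatives, and the sum of these derivatives is positive. By Lemma~\ref{lem:typical}(a), almost every $\nu$ has $0<F_\nu'(v)<\infty$. Then $\omega(\eps)=O(\eps)$, and \eqref{eq:upper} gives the upper bound. Also $m(r)\sim2F'_\nu(v)r$, so $\alpha=1$ is admissible and \eqref{eq:limsup} gives the lower bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:example}}
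\begin{proof}
The states are $0,\dots,2n$, and state $i$ pays $i/(2n)$. The transitions do not depend on the current state.
\begin{itemize}
\item Action \emph{low} leads to $n$ with probability $1/2$, and to each of $0,\dots,n-1$ with probability $1/(2n)$.
\item Action \emph{high} leads to $0$ with probability $1/2$, and to each of $n+1,\dots,2n$ with probability $1/(2n)$.
\end{itemize}
Let $f_i(y)=(1-\gamma)i/(2n)+\gamma y$. For a word $\sigma=i_0\cdots i_h$, put $I_\sigma=f_{i_0}\circ\cdots\circ f_{i_h}([0,1])$. Since $\gamma<1/(2n+1)$, the intervals $I_{\sigma0},\dots,I_{\sigma,2n}$ are ordered from left to right and separated by gaps of equal positive length. The return lies in $I_\sigma$ exactly when the state sequence begins with $\sigma$.

(a) By \eqref{eq:bellman}, $F_i=\Phi\circ f_i^{-1}$, where
\[
\Phi=\min\Bigl\{\frac1{2n}\sum_{j<n}F_j+\frac12F_n,\ \ \frac12F_0+\frac1{2n}\sum_{j>n}F_j\Bigr\}.
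\]
The measure $\mu_j$ is carried by $I_j$, so $F_0\ge F_1\ge\dots\ge F_{2n}$. Thus the first expression is the minimum to the left of $I_n$, and the second is the minimum everywhere else. In both regions,
\[
\Phi=\frac1{2n}\sum_{j\ne n}\Phi\circ f_j^{-1}.
\]
So $\Phi$ gives mass $(2n)^{-h}$ to $I_\sigma$ for each word $\sigma$ of length $h$ that avoids $n$. These intervals have length $\gamma^h$ and are separated by gaps at least a constant times $\gamma^h$. The local dimension is therefore $\log(2n)/\log(1/\gamma)$ at every point of the support. The same holds for $\mu_\nu$, which is a mixture of separated affine copies. As $n$ and $\gamma$ vary, this ratio takes every value in $(0,1)$.

A policy with $F_i^\pi=F_i$ would make $S_1$ uniform on the states other than $n$. No mixture of the two actions does so when $n\ge2$, which proves condition (i). Condition (ii) holds because the intervals $I_i$ are disjoint.

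(b) For $u\in(\tau,1)$, let $\nu_u$ put mass $\tau/u$ on state $0$ and the rest on state $2n$. By \eqref{eq:loss}, the loss of a policy $\pi$ at $\nu_u$ is at least
\[
\Leb\{y\in I_0:F_0(y)<u\le F_0^\pi(y)\}.
\]

Take a word $\sigma=0i_1\cdots i_h$ that avoids $n$, and let $b=\mu_0(I_\sigma)=(2n)^{-h}$. Let $\Gamma^-$, $\Gamma^0$ and $\Gamma^+$ be the gaps immediately to the right of $I_{\sigma0}$, $I_{\sigma,n-1}$ and $I_{\sigma n}$. They have a common length $\ell>0$, and $F_0$ and every $F_0^\pi$ are constant on each of them. Write $u_\sigma=F_0(\Gamma^0)$. Then
\[
F_0(\Gamma^+)=u_\sigma,\qquad F_0(\Gamma^-)=u_\sigma-b\,\frac{n-1}{2n}\le u_\sigma-\frac b4 .
\]
The numbers $u_\sigma$ are the midpoints of the $2n$-adic intervals, so they are dense in $(0,1)$.

Let $\theta$ be the probability that $\pi$, started at $0$, traverses $\sigma$ and then plays \emph{low}. Its return has mass $\theta/2$ between $\Gamma^0$ and $\Gamma^+$, and mass at most $\theta/2$ between $\Gamma^-$ and $\Gamma^0$. Since $F_0^\pi(\Gamma^0)\ge u_\sigma$, we get
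\[
F_0^\pi(\Gamma^-)+F_0^\pi(\Gamma^+)\ge2u_\sigma .
\]
Fix $0<\delta<b/8$. Either $F_0^\pi(\Gamma^+)\ge u_\sigma+\delta$, and $\pi$ loses at least $\ell$ for all $u\in U^+=(u_\sigma,u_\sigma+\delta)$. Or $F_0^\pi(\Gamma^-)>u_\sigma-\delta$, and $\pi$ loses at least $\ell$ for all $u\in U^-=(u_\sigma-2\delta,u_\sigma-\delta)$.

Now fix $N\in\mathbb N$ and an open interval $U\subset(\tau,1)$. Choose $\sigma$ with $u_\sigma\in U$, and then $T$ with $\ell T/4>N\psi(T)$. Choose $\delta$ so small that $U^\pm\subset U$ and, for all $u^\pm\in U^\pm$, the laws of $T$ initial states under $\nu_{u^+}$ and $\nu_{u^-}$ are within $1/2$ in total variation. The same bound then holds for the laws of $\pi^t$, $t\le T$. Hence
\[
\Reg_T(\nu_{u^+})+\Reg_T(\nu_{u^-})\ge\ell T/2\qquad\text{for all }u^\pm\in U^\pm .
\]
It follows that $\Reg_T(\nu_u)\ge\ell T/4>N\psi(T)$ throughout $U^+$ or throughout $U^-$. So the set $\{u:\Reg_T(\nu_u)\le N\psi(T)\text{ for all }T\}$ is nowhere dense. By Baire's theorem, some $u$ lies outside these sets for all $N$.
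\end{proof}

\subsection{Technical Lemmas}
\begin{lemma}[The optimal envelope]\label{lem:envelope}
Each $F_s$ is a distribution function on $[0,1]$, and $V_u^\star(\nu)>y$ if and only if $F_\nu(y)<u$. Consequently
\begin{equation}\label{eq:loss}
V^\star_\tau(\nu)-V^\pi_\tau(\nu)=\Leb\{y:F_\nu(y)<\tau\le F^\pi_\nu(y)\}.
\end{equation}
Let $Y_h=(1-\gamma)\sum_{i<h}\gamma^iR_i$, and let $\pi'$ be the continuation of $\pi$ given its seed and the first $h$ steps. Then
\begin{equation}\label{eq:excess}
F^\pi_\nu(y)-F_\nu(y)\ge\E_\nu^\pi\Bigl[\bigl(F^{\pi'}_{S_h}-F_{S_h}\bigr)\Bigl(\frac{y-Y_h}{\gamma^h}\Bigr)\Bigr].
\end{equation}
Moreover, with $R\sim\mathcal R(\cdot\mid s,a)$ and $s'\sim P^\star(\cdot\mid s,a)$,
\begin{equation}\label{eq:bellman}
F_s(y)=\min_a\E\,F_{s'}\Bigl(\frac{y-(1-\gamma)R}{\gamma}\Bigr).
\end{equation}
\end{lemma}
\begin{proof}
An infimum of nondecreasing right-continuous functions is nondecreasing and right-continuous, as one sees by exchanging two infima. A policy may depend on $S_0$, so $F_\nu=\inf_\pi F^\pi_\nu$. Since $V_u^\pi(\nu)>y$ if and only if $F_\nu^\pi(y)<u$, the first claim follows. The set in \eqref{eq:loss} is then $[V_\tau^\pi,V_\tau^\star)$.

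Put $b=(y-Y_h)/\gamma^h$. Conditioning gives $F_\nu^\pi(y)=\E F_{S_h}^{\pi'}(b)$. Now fix $\eta>0$. Follow $\pi$ for $h$ steps, round $b$ up to a multiple of $\eta$, and switch to a policy that is within $\eta$ of $F_{S_h}$ at the rounded point. Only countably many continuations are used, so this defines a policy. It shows that $F_\nu(y)\le\E F_{S_h}(b+\eta)+\eta$. Letting $\eta\downarrow0$ gives
\[
F_\nu(y)\le\E_\nu^\pi F_{S_h}(b)\le F_\nu^\pi(y).
\]
This proves \eqref{eq:excess}. Taking $h=1$ and the infimum over $\pi$ proves \eqref{eq:bellman}.
\end{proof}

\begin{lemma}[Conflict at every scale]\label{lem:conflict}
For every $\nu$, every policy $\pi$, every $x\in\mathbb R$ and every $r\in(0,1]$,
\[
\int_{x-3r}^{x+3r}\bigl(F_\nu^\pi(y)-F_\nu(y)\bigr)\,dy\ \ge\ \frac{\gamma g}{2}\;r\,\mu_\nu([x-r,x+r]).
\]
\end{lemma}
\begin{proof}
Write $\Delta=F_\nu^\pi-F_\nu\ge0$, let $J$ be the integral, and let $b=\mu_\nu([x-r,x+r])$. Choose $h\ge0$ with $\gamma r<\gamma^h\le r$. Consider the event
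\[
[Y_h,Y_h+\gamma^h]\subset[x-3r,x+3r].
\]
It contains $\{|G-x|\le2r\}$, because $G\in[Y_h,Y_h+\gamma^h]$. The integrand on the right of \eqref{eq:excess} is nonnegative. On this event, its integral over $y\in[x-3r,x+3r]$ is at least $\gamma^hg$ by \eqref{eq:g}. Therefore
\[
J\ge\gamma g\,r\,\Prob_\nu^\pi(|G-x|\le2r).
\]
On the other hand, for each $y\in[x-2r,x-r)$,
\[
\Prob_\nu^\pi(|G-x|\le2r)\ge F_\nu^\pi(x+r)-F_\nu^\pi(y)\ge F_\nu(x+r)-F_\nu(y)-\Delta(y)\ge b-\Delta(y).
\]
Averaging over $y$ shows that this probability is at least $b-J/r$. Hence $J\ge\gamma g(rb-J)$, and the claim follows because $\gamma g\le1$.
\end{proof}

\begin{lemma}[Local lower bound]\label{lem:local}
Let Assumption~\ref{ass} hold, let $\nu$ be interior, and let $\alpha$ be admissible at $\nu$. There are states $s_1\ne s_2$, a constant $c>0$, and pairs $(T,\Lambda)$ with $T$ arbitrarily large and $0<\Lambda\le T^{-1/2}$, such that every learner satisfies
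\[
\Reg_T\bigl(\nu+\lambda(\mathbf e_{s_1}-\mathbf e_{s_2})\bigr)\ge c\,T^{1-1/(2\alpha)}
\]
for a fraction at least $c$ of the values $\lambda\in[-\Lambda,\Lambda]$.
\end{lemma}
\begin{proof}
\emph{The perturbation.} By \eqref{eq:admissible}, $\mu_\nu$ has no atom at $v=V_\tau^\star(\nu)$. So $F_\nu(v)=\tau$, and every $F_s$ is continuous at $v$. By condition (ii), the numbers $F_s(v)$ are not all equal. Choose $s_1,s_2$ such that $\varphi=F_{s_1}-F_{s_2}$ has $\varphi(v)=2a>0$, and write $\nu_\lambda=\nu+\lambda(\mathbf e_{s_1}-\mathbf e_{s_2})$.

Take $r$ satisfying \eqref{eq:admissible}, and put
\[
W=[v-4r,v+4r],\qquad M=m(4r),\qquad\Lambda=2M/a .
\]
We have $M>0$, since a quantile belongs to the support. For small $r$, we also have $a\le\varphi\le1$ on $W$ and $\Lambda\le\nu_{\min}/2$. Define the windowed loss
\[
\ell(\pi,\lambda)=\Leb\{y\in W:F_{\nu_\lambda}(y)<\tau\le F^\pi_{\nu_\lambda}(y)\}\le8r .
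\]
By \eqref{eq:loss}, it is at most the loss of $\pi$ at $\nu_\lambda$.

\emph{Every policy loses on average.} Fix $\pi$ and let $\Delta=F_\nu^\pi-F_\nu$. For $|\lambda|\le\Lambda$ we have $\nu_\lambda\ge\nu/2$. Each $F_s^\pi-F_s$ is nonnegative, so $F^\pi_{\nu_\lambda}-F_{\nu_\lambda}\ge\Delta/2$.

Fix $y\in W$, so that $|F_\nu(y)-\tau|\le M$. The map $\lambda\mapsto F_{\nu_\lambda}(y)=F_\nu(y)+\lambda\varphi(y)$ has slope in $[a,1]$. Its image of $[-\Lambda,\Lambda]$ therefore contains $[\tau-M,\tau]$. Whenever its value lies in $[\tau-\min\{\Delta(y)/2,M\},\tau)$, the point $y$ is counted in $\ell(\pi,\lambda)$. By Fubini's theorem,
\begin{equation}\label{eq:fubini}
\int_{-\Lambda}^{\Lambda}\ell(\pi,\lambda)\,d\lambda\ge\int_W\min\{\Delta(y)/2,M\}\,dy .
\end{equation}
If $\Delta\le2M$ on $[v-3r,v+3r]$, Lemma~\ref{lem:conflict} bounds the right-hand side below by $\gamma g\,r\,m(r)/4$. Otherwise $\Delta(y_0)>2M$ at some point $y_0$ of that interval. Since $F_\nu^\pi$ is nondecreasing and $F_\nu$ grows by at most $M$ on $W$, we then have $\Delta>M$ on $[v+3r,v+4r]$. The right-hand side is at least $rM/2$, so the same lower bound holds. Dividing \eqref{eq:fubini} by $2\Lambda$ and using $M\le Km(r)$, we obtain
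\begin{equation}\label{eq:avg}
\frac1{2\Lambda}\int_{-\Lambda}^{\Lambda}\ell(\pi,\lambda)\,d\lambda\ge c_0r\quad\text{for every }\pi,\qquad c_0=\frac{\gamma ga}{16K}.
\end{equation}

\emph{The learner cannot locate $\lambda$.} Let $T=\lfloor\nu_{\min}(c_0/(32\Lambda))^2\rfloor$. Then $\Lambda\le T^{-1/2}$, and $T\to\infty$ as $r\to0$. Given the initial states of the episodes, the law of the learner's choices does not depend on $\lambda$. Also $\mathrm{KL}(\nu_\lambda\|\nu)\le\chi^2(\nu_\lambda\|\nu)\le2\Lambda^2/\nu_{\min}$. By Pinsker's inequality, for $t\le T$ the laws of $\pi^t$ under $\nu_\lambda$ and $\nu$ differ in total variation by at most $\Lambda\sqrt{T/\nu_{\min}}\le c_0/32$. Hence
\[
\E_{\nu_\lambda}\ell(\pi^t,\lambda)\ge\E_\nu\ell(\pi^t,\lambda)-c_0r/4 .
\]
By \eqref{eq:avg}, the function $\lambda\mapsto T^{-1}\sum_{t\le T}\E_{\nu_\lambda}\ell(\pi^t,\lambda)$ has average at least $3c_0r/4$. It is bounded by $8r$, so it is at least $c_0r/2$ on a fraction at least $c_0/32$ of the interval. For these $\lambda$, $\Reg_T(\nu_\lambda)\ge c_0rT/2$.

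Finally, $r\ge(M/K)^{1/\alpha}$ by \eqref{eq:admissible}, and $M$ is at least a constant times $T^{-1/2}$ by the choice of $T$. This gives the stated bound.
\end{proof}

\begin{lemma}[Choice of scales]\label{lem:radii}
If $0<\alpha<d(\nu)<\infty$, then $\alpha$ is admissible at $\nu$.
\end{lemma}
\begin{proof}
Put $K=4^{d(\nu)+1}$. There are arbitrarily small $r_0$ with $m(r_0)\le r_0^\alpha$. Let $r_j=4^{-j}r_0$. If $m(r_j)>Km(r_{j+1})$ for all $j$, then $m(r_j)\le K^{-j}$, which would give $d(\nu)\ge d(\nu)+1$. So there is a first $j$ with $m(r_j)\le Km(r_{j+1})$. For this $j$ we have $m(r_j)\le K^{-j}m(r_0)\le r_j^\alpha\le Kr_{j+1}^\alpha$. Hence $r=r_{j+1}$ satisfies \eqref{eq:admissible}.
\end{proof}

\begin{lemma}[Typical initial distributions]\label{lem:typical}
Let Assumption~\ref{ass}(ii) hold, and put $\mu=\sum_s\mu_s$.
\begin{enumerate}
\item[(a)] If $\mu(Z)=0$, then $V^\star_\tau(\nu)\notin Z$ for almost every $\nu$.
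\item[(b)] For almost every $\nu$, we have $d(\nu)\le1$ and $\omega(\eps)=O(\eps^{1/\alpha})$ for all $\alpha>d(\nu)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $a>0$, let $Z_a=\{x\in Z:\max_sF_s(x)-\min_sF_s(x)\ge a\}$. Suppose $v=V_\tau^\star(\nu)\in Z$. Then $v$ is not an atom of $\mu$, so $F_\nu(v)=\tau$. By condition (ii), $v\in Z_a$ for some rational $a>0$. It thus suffices to treat one set $Z_a$.

Cover $Z_a$ by countably many disjoint open intervals $I$ of total $\mu$-mass at most $\eta$, each containing a point $x_I\in Z_a$. If $v\in I\cap Z_a$, then $|\sum_s\nu(s)F_s(x_I)-\tau|\le\mu(I)$. This confines $\nu$ to a slab of volume at most $C\mu(I)/a$, where $C$ depends only on $S$. Sum over $I$ and let $\eta\downarrow0$.

(b) We first show that for $\mu$-almost every $x$ and all large $n$,
\begin{equation}\label{eq:onesided}
\mu\bigl((x-2^{-n},x]\bigr)\ge n^{-2}\Bigl(2^{-n}+\mu\bigl([x-2^{-n},x+2^{-n}]\bigr)\Bigr).
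\end{equation}
Let $I=[j2^{-n},(j+1)2^{-n})$, and let $I^+$ be its union with its two neighbors. If \eqref{eq:onesided} fails at $x\in I$, then $\mu(I\cap(-\infty,x])\le n^{-2}(2^{-n}+\mu(I^+))$. The points of $I$ with this last property form an initial segment of $I$, whose mass obeys the same bound. Summing over the intervals that meet $[0,1]$ gives total mass at most $(2+3S)/n^2$. The Borel--Cantelli lemma proves \eqref{eq:onesided}.

By (a), almost every $\nu$ is interior and satisfies \eqref{eq:onesided} at $x=v$. For interior $\nu$ we have $\nu_{\min}\mu\le\mu_\nu\le\mu$. So \eqref{eq:onesided} implies $d(\nu)\le1$. It also implies that, for each $\alpha>d(\nu)$ and all small $r$,
\[
\mu_\nu((v-r,v])>r^\alpha .
\]
If $v$ is not an atom, this says that $F_\nu(v-r)<\tau-r^\alpha$. Hence $\omega(r^\alpha)\le r$ by Lemma~\ref{lem:envelope}.

It remains to treat the countably many atoms $x$ of $\mu$. By condition (ii), the numbers $F_s(x-)$ are not all equal to $\tau$, so $\{\nu:F_\nu(x-)=\tau\}$ is a null set. Outside these null sets, an atom at $v$ forces $F_\nu(v-)<\tau$. Then $\omega(\eps)=0$ for all small $\eps$.
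\end{proof}

\begin{lemma}[Comparison of trajectory laws]\label{lem:hellinger}
Let $\Prob$ and $\mathbb Q$ be trajectory laws that differ only in the conditional laws $p_i$ and $q_i$ of the state draws $i=0,\dots,n-1$. These conditional laws may depend on the history. Put $\delta_i=\frac12\sum_{s'}(\sqrt{p_i(s')}-\sqrt{q_i(s')})^2$. Then
\[
\TV(\Prob,\mathbb Q)^2\le24\,\E_\Prob\min\Bigl\{1,\sum_i\delta_i\Bigr\}.
\]
\end{lemma}
\begin{proof}
All expectations are under $\Prob$. Let $b=\E\min\{1,\sum_i\delta_i\}$. Let $\mathcal F_i$ be the history just before draw $i$, and let $Z_i$ be the product over $j<i$ of $\sqrt{q_j/p_j}$ at the drawn states. Then
\[
\E[Z_{i+1}\mid\mathcal F_i]=(1-\delta_i)Z_i,\qquad\E[Z_{i+1}^2\mid\mathcal F_i]\le Z_i^2 .
\]
Let $\sigma$ be the first $i<n$ with $Z_i>2$ or $\delta_0+\dots+\delta_i>1$, and put $\sigma=n$ if there is none. This is a stopping time, so
\[
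1-\E Z_\sigma=\E\sum_{i<\sigma}Z_i\delta_i\le2b,\qquad\E(Z_\sigma-1)^2\le2-2\E Z_\sigma\le4b .
\]
Since $z\le2(z-1)^2$ for $z\ge2$,
\[
\E Z_\sigma-\E Z_n\le\E[Z_\sigma;\sigma<n]\le2\,\Prob\Bigl(\sum_i\delta_i>1\Bigr)+2\,\E(Z_\sigma-1)^2\le10b .
\]
Thus $1-\E Z_n\le12b$. The number $\E Z_n$ is the Hellinger affinity of $\Prob$ and $\mathbb Q$, so $\TV(\Prob,\mathbb Q)^2\le2(1-\E Z_n)\le24b$.
\end{proof}

\end{document}
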